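# Too Much Gossip: A Tight Analysis of Hybrid Protocols in Weakly Consistent Parallel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The MixML framework summarizes a communication protocol by its mixing time $t_{\mathrm{mix}}$. A hybrid system runs several protocols on the same parameters, so each has its events interleaved with events it did not schedule. We ask what such extra communication can do to $t_{\mathrm{mix}}$. For lazy averaging among $n$ workers, we show three things. (1) Inserting $\nu$ events per mixing window multiplies the mixing time by $O(\min\{n,\nu\})$. The previous bound independent of $\nu$ was $O(n^2)$. (2) This is tight. In particular, two protocols that each reach exact consensus at every step can be interleaved into one with mixing time $\Omega(n)$. (3) For gossip that sweeps a bounded-degree graph, the worst-case mixing time is given up to constants by a formula in the cuts of the graph. For SGD, extra communication can cost a factor $n$ in the step size, but it costs at most a factor $\log n$ in the sampling-noise term.

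## 1 Introduction

Workers that train a model in parallel usually hold slightly different copies of it, and they communicate to keep these copies close. Lu, Nash and De Sa [1] model the communication as a sequence of atomic linear events. Their framework, MixML, bounds convergence in terms of the mixing time $t_{\mathrm{mix}}$, the time these events need to halve any disagreement. Koloskova et al. [2] base their analysis of decentralized SGD on a similar condition.

One motivation given in [1] is the analysis of hybrid systems. Suppose that one component of a system is known to mix quickly, and that a second component also averages parameters, at moments the first does not control. No averaging event increases disagreement, so one might expect the hybrid to mix at least as quickly. There are three obstacles to proving this.

1. The mixing time is a property of a product of matrices. A norm bound on a product need not survive the insertion of new factors.
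2. Perturbation arguments deteriorate with the number of inserted events, which may be unknown and arbitrarily large.
3. Connectivity arguments do survive insertion. However, they forget how well the original protocol mixed, and they lose a factor $n^2$ [3].

This leads us to ask: *By how much can extra communication increase the mixing time of a protocol?*

The answer is a factor of order $n$. The slowdown arises because two workers that have just averaged hold equal values, and can therefore exchange roles. By averaging only workers whose values are nearly equal, extra events can reorder all the values while removing very little disagreement. They can then arrange for the original protocol to average only workers that nearly agree already. The harder direction is to prove that no insertion of any length does more damage.

The paper makes the following contributions.

- We define extensions of a protocol and give a method for constructing slow ones. (Section 3)
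- We prove that every extension increases the mixing time by a factor $O(n)$, with no lower bound on the off-diagonal weights. (Section 4)
- We show that butterfly AllReduce attains this factor. It does so up to logarithms even when the extra events only repeat its own pairwise exchanges. (Section 5.1)
- We determine the worst extension of every bounded-degree gossip sweep, up to constants. (Section 5.2)
- We derive a convergence bound for SGD that holds for every extension, and show that its two polynomial losses in $n$ are necessary. (Section 5.3)

## 2 Related Work

**Extra Updates in Markov Chains.** Peres and Winkler [4] proved that extra updates cannot delay mixing for a monotone spin system started from an extremal state. Fill and Kahn [5] developed related comparison inequalities. Holroyd [6] showed that the property fails for colorings and for lazy transpositions, by examples in which one inserted update increases the distance to stationarity. Pairwise averaging describes the law of one particle under lazy transpositions, so his work is the closest precedent for our question. These papers decide whether a delay is possible. To our knowledge, its largest possible size for averaging has not been determined.

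**Averaging on Time-Varying Networks.** Nedić, Olshevsky, Ozdaglar and Tsitsiklis [3] consider doubly stochastic matrices whose nonzero entries are all at least $\eta$. They prove that $O(n^2/\eta)$ strongly connected windows halve the disagreement, and that this is tight under connectivity alone. It is the best earlier bound we know that allows arbitrarily many insertions. We borrow their idea of sorting the values and studying the cuts between consecutive ranks. Their proof uses the first communication across each cut, whereas ours has to account for all of it. Sauerwald and Zanetti [7] use the spectral gap of the average matrix in a window, with a loss that grows with the number of matrices.

**Nearly Reversible Averaging.** That many small equalizations can approximate a swap is the principle of counter-current heat exchange [8]. Czartowski, de Oliveira Junior and Korzekwa [9] swap two groups of $N$ values by pairwise averages with error of order $N^{-1/2}$, and compose such swaps into permutations. Our slow schedules use this mechanism. We estimate its cost with the projection inequality behind Sen's non-commutative union bound [10].

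**Analysis of Decentralized SGD.** Our SGD proof follows the standard consensus-error argument [1, 2, 11]. Vogels, Hendrikx and Jaggi [12], among others, observe that sampling noise depends on finer information than the spectral gap. Our contribution is to bound the relevant quantity uniformly over extensions.

## 3 Modeling Hybrid Communication

Consider $n\ge2$ workers, each holding a copy of the model. Communication acts on every coordinate in the same way, so until Section 5.3 the state is a vector $x\in\mathbb R^n$. Let $J=\mathbf 1\mathbf 1^\top/n$. For a vector $y$ of any length with mean $\bar y$, let $V(y)=\sum_i(y_i-\bar y)^2$. Unmarked norms are Euclidean or spectral.

### 3.1 Characterizing Extensions

**Assumption 1 (Lazy averaging).** *There is an $\eta\in(0,1/2]$ such that every communication event is a doubly stochastic matrix with diagonal entries at least $\eta$.*

A *protocol* $P$ specifies a finite list of events between computation steps $t$ and $t+1$, for each $t\ge0$. Let $M_t$ be the product of this list. This is a MixML protocol with $M_\infty=J$ and amplification bound $\xi=1$. Its mixing time is
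$$
t_{\mathrm{mix}}(P)=\min\Big\{\tau\ge1:\ \|M_{t+\tau-1}\cdots M_t-J\|\le\tfrac12\ \text{ for all }t\Big\}.
$$
A *window* of $P$ consists of $t_{\mathrm{mix}}(P)$ consecutive lists.

A protocol $P'$ is an *extension* of $P$ if each list of $P$ is a subsequence of the corresponding list of $P'$. Time is measured in computation steps, so inserted events take no time. An interleaving of two protocols is an extension of both.

**Case studies.**

*I. Pairwise gossip.* A *pairwise average* replaces two values by their mean. A *round* performs pairwise averages simultaneously along a matching. Both satisfy Assumption 1 with $\eta=1/2$.

*II. Butterfly AllReduce.* Let $n=2^d$, and label the workers by bit strings. Each list has $d$ rounds, and round $j$ averages the workers that differ only in bit $j$. Then $M_t=J$ and $t_{\mathrm{mix}}=1$.

*III. Swaps.* A swap violates Assumption 1, and it shows why laziness is needed. Run the four-worker butterfly on $(1,1,-1,-1)$, swapping the middle two workers before and after its second round. The disagreement never decreases.

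### 3.2 Characterizing Slow Schedules

Arrange the workers in positions $1,\dots,n$. A *move* replaces the values of a set $S$ of workers by their mean, and then rearranges the members of $S$ arbitrarily among their own positions. The rearrangement is only bookkeeping and sends no message.

Fix a nonzero *profile* $y\perp\mathbf 1$, indexed by positions. The *cost* of a move is $\|y-Qy\|^2$, where $Q$ averages over the positions occupied by $S$.

**Lemma 1.** *If a sequence of moves has total cost at most $\varepsilon\|y\|^2$, then the product $A$ of its averaging matrices satisfies $\|A-J\|\ge1-\sqrt\varepsilon$.*

We mostly use the *linear profile* $y_k=k-(n+1)/2$. It has $\|y\|^2=n(n^2-1)/12$, and a move on $j$ consecutive positions costs $j(j^2-1)/12$. Exchanging two neighbors therefore costs $1/2$. Hence any arrangement can be reached at relative cost $O(1/n)$.

## 4 A Cut-Based Proof Approach

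For an upper bound we need a consequence of mixing that survives insertion. Fix a sequence of events $W_1,\dots,W_m$. For a set $S$ of workers, define
$$
\operatorname{leak}(S)=\min_{K_0=S,\ K_1,\dots,K_m\subseteq[n]}\ \sum_{t=1}^m\big\|W_t^\top\mathbf 1_{K_t}-\mathbf 1_{K_{t-1}}\big\|_1 .
$$
This is the least mass that must cross a cut that starts at $S$ and may move after each event.

**Lemma 2.** *Suppose that some subsequence of the events has a product $B$ with $\|B-J\|\le1/2$. Then every set $S$ satisfies*
$$
\operatorname{leak}(S)\ge\frac{\eta\,|S|(n-|S|)}{2n}.
$$

Mass that passes between nearly equal values removes almost no disagreement, so large leakage is not immediately useful. The next lemma limits how much leakage can occur in this way. Let $x^0=x$ and $x^t=W_tx^{t-1}$, and define
$$
U_t(\theta)=\sum_i(x_i^t-\theta)_+,\qquad \ell(\theta)=U_0(\theta)-U_m(\theta),\qquad \mathcal D=\|x^0\|^2-\|x^m\|^2 .
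$$
By Jensen's inequality, $U_t(\theta)$ is nonincreasing in $t$. Since the events preserve the mean,
$$
\mathcal D=V(x^0)-V(x^m)=2\int_{\mathbb R}\ell(\theta)\,d\theta. \tag{1}
$$
Thus $\ell(\theta)$ measures the disagreement removed at level $\theta$.

**Lemma 3.** *Let $\theta\in\mathbb R$ and $r>0$. Put $q=\#\{i:|x_i-\theta|<2r\}$ and $h=q+\ell(\theta)/r$. Then*
$$
\frac1{2r}\int_{\theta-r}^{\theta+r}\operatorname{leak}(\{i:x_i>c\})\,dc\le12h(3h+1).
$$

In words, heavy traffic across a level requires either many workers starting near that level or a large loss of disagreement there. The number of events does not appear in the bound.

Applying Lemma 3 at a suitable scale at each level compares the process with a weighted path. For nonnegative weights $w_1,\dots,w_{n'-1}$, define
$$
\lambda(w)=\min_{y\in\mathbb R^{n'}:\,V(y)>0}\frac{\sum_{k=1}^{n'-1}w_k(y_k-y_{k+1})^2}{V(y)} .
$$

**Lemma 4.** *Number the workers so that $x_1\ge\dots\ge x_n$, and let $2\le n'\le n$. Suppose that $w_0=w_{n'}=0$, that $|w_k-w_{k-1}|\le1$, and that $0\le w_k\le\operatorname{leak}(\{1,\dots,k\})$ for $1\le k\le n'$. Then*
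$$
\mathcal D\ge\frac{\lambda(w)}{2000}\,V(x_1,\dots,x_{n'}).
$$

The right side is linear in the cut weights, whereas Cheeger's inequality would square them. The weights supplied by Lemma 2 have $\lambda(w)\ge\eta/n$, which leads to our main result.

**Theorem 1.** *Let $P$ have finite mixing time. Let $P'$ be an extension satisfying Assumption 1, with at most $\nu\in[1,\infty]$ inserted events in each window of $P$. Then*
$$
t_{\mathrm{mix}}(P')\le\frac{2800}{\eta}\,\min\{n,\nu\}\;t_{\mathrm{mix}}(P).
$$

The bound in terms of $\nu$ is elementary. The substance of the theorem is that the damage stops growing at $\nu\approx n$.

## 5 Applications

### 5.1 AllReduce

**Theorem 2.** *Let $4\le p\le n$ be powers of two. Butterfly AllReduce has an extension with at most $3p$ inserted rounds per list and $t_{\mathrm{mix}}>p/36$. All of its lists have the same symmetric positive semidefinite product.*

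Take $p$ to be the largest power of two not exceeding $\min\{n,\nu/3\}$. This shows that Theorem 1 is tight up to an absolute constant for $\eta=1/2$ and every $\nu\ge12$. The slowdown persists even when both components of a hybrid are perfect.

**Corollary 1.** *For every power of two $n\ge4$, there are two protocols, each with $M_t=J$ for all $t$, that have an interleaving with $t_{\mathrm{mix}}>n/72$.*

Theorem 2 uses links that the butterfly does not have. On networks of small diameter, the existing links are almost as harmful.

**Theorem 3.** *Let $G$ be a connected graph of diameter $D$. Suppose that each list of $P$ consists of at most $m$ single pairwise averages along edges of $G$. Then $P$ has an extension, using only pairwise averages along edges of $G$, with*
$$
t_{\mathrm{mix}}>\frac{n^2}{1300\,mD^3}.
$$

For the butterfly, with each pairwise average treated as a separate event, the bound is $n/(650\log_2^4n)$.

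### 5.2 Gossip on Sparse Graphs

Some protocols lose much less than a factor $n$. A *sweep* of a connected graph $G$ is a protocol in which each list averages along every edge exactly once, one edge per event, in any order.

For a numbering $\pi$ of the vertices, let $c_k^\pi$ count the edges between the first $k$ vertices and the rest. Define
$$
\Lambda(G)=\min_\pi\lambda(c^\pi).
$$

**Theorem 4.** *Let $P$ be any sweep of a connected graph $G$ with maximum degree $\Delta$. Then*
$$
\frac1{4\Lambda(G)}\le\sup_{P'}t_{\mathrm{mix}}(P')\le\frac{2800\,\Delta}{\eta\,\Lambda(G)},
$$
*where the supremum is over extensions satisfying Assumption 1. The lower bound uses only pairwise averages.*

The table gives the resulting orders of magnitude for fixed degree and fixed $\eta$, when the sweep runs through a bounded number of matchings. The entries are derived after the proof of Theorem 4.

| Graph | No extra events | Worst extension | Bound from [3] |
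|---|---|---|---|
| Ring | $n^2$ | $n^2$ | $n^2$ |
| $d$-dimensional torus | $n^{2/d}$ | $n^{1+1/d}$ | $n^2$ |
| Expander | $1$ | $n$ | $n^2$ |

### 5.3 Stochastic Gradient Descent

Sampling noise enters at one worker at a time, and extra events are much worse at preserving such concentrated disagreement. For an extension $P'$ with list products $M'_t$, write
$$
\Phi_{t,s}=M'_{t-1}\cdots M'_s-J,\qquad \tau'=\frac{2800\,n}{\eta}\,t_{\mathrm{mix}}(P),\qquad \kappa=\frac{12000\ln n}{\eta}\,t_{\mathrm{mix}}(P).
$$

**Lemma 5.** *For every extension satisfying Assumption 1, every worker $i$ and every $s\ge0$, we have $\sum_{t\ge s}\|\Phi_{t,s}e_i\|^2\le\kappa$.*

We now let all workers compute one gradient per step, so that a step groups $n$ computation events of [1]. The update is
$$
X_{t+1}=M'_t(X_t-\alpha G_t).
$$
Row $i$ of $X_t$ is the local model $x_{t,i}$, and row $i$ of $G_t$ is a stochastic gradient of $f_i$ at $x_{t,i}$. All workers start at $x_0$. As in [1], the protocol is fixed in advance.

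**Assumption 2.** *Each $f_i$ has an $L$-Lipschitz gradient, and $f=\frac1n\sum_if_i$ is bounded below by $f^*$. For every $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$. Given the past, the workers' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*

The single objective considered in [1] is the case $\zeta=0$.

**Theorem 5.** *Under Assumptions 1 and 2, for every extension of $P$ and every $\alpha\le1/(6L\tau')$,*
$$
\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(x_{t,i})\|^2\le\frac{4(f(x_0)-f^*)}{\alpha T}+\frac{2\alpha L\sigma^2}{n}+16\alpha^2L^2\kappa\sigma^2+128\alpha^2L^2\tau'^2\zeta^2. \tag{2}
$$

An analysis that used only the hybrid's mixing time would have $\tau'$ in place of $\kappa$, which is larger by a factor of order $n/\log n$. The powers of $n$ in the last term and in the step-size restriction cannot be improved.

**Theorem 6.** *Take the extension in Theorem 2 with $p=n\ge64$, and let $\sigma=0$.*

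1. *If $\alpha\le1/(nL)$, then for every $\zeta$ there are strongly convex quadratics for which the left side of (2) has a limit of at least $(\alpha Ln\zeta/101)^2$ as $T\to\infty$.*
2. *If $\alpha\ge100/(nL)$, there is a fixed $f$, with local objectives depending on $T$ and $\zeta=O(1/T)$, for which the left side of (2) has a positive limit.*

*In both cases, the left side of (2) is zero for the butterfly without extra events.*

## 6 Conclusion

Adding averaging events to a protocol can increase its mixing time by a factor of order $n$, and by no more. A mixing guarantee for one component therefore gives a guarantee for the whole hybrid system, whatever lazy averaging the other components perform.

Our slow schedules are adversarial, and the constants are not optimized. Assumption 1 also excludes events, such as copying, that MixML permits. We do not know whether the logarithm in the noise term of (2) is necessary, or whether the step-size restriction is necessary when $\zeta$ is exactly zero.

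## References

[1] Y. Lu, J. Nash, C. De Sa. MixML: A unified analysis of weakly consistent parallel learning. arXiv:2005.06706, 2020.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[3] A. Nedić, A. Olshevsky, A. Ozdaglar, J. Tsitsiklis. On distributed averaging algorithms and quantization effects. IEEE Trans. Automatic Control, 2009.

[4] Y. Peres, P. Winkler. Can extra updates delay mixing? Comm. Math. Phys., 2013.

[5] J. Fill, J. Kahn. Comparison inequalities and fastest-mixing Markov chains. Ann. Appl. Probab., 2013.

[6] A. Holroyd. Some circumstances where extra updates can delay mixing. J. Stat. Phys., 2011.

[7] T. Sauerwald, L. Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. ICALP, 2019.

[8] E. Mishchenko, P. Pshenichka. Reversible temperature exchange upon thermal contact. Am. J. Phys., 2017.

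[9] J. Czartowski, A. de Oliveira Junior, K. Korzekwa. Thermal recall: memory-assisted Markovian thermal processes. arXiv:2303.12840, 2023.

[10] P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel. ISIT, 2012.

[11] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[12] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.

[13] D. Knuth. The Art of Computer Programming, Vol. 3, Section 5.3.4.

[14] I. Halperin. The product of projection operators. Acta Sci. Math. (Szeged), 1962.

[15] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. Combinatorica, 1991.

# Supplementary Material

### Proof to Lemma 1

Give the worker in position $k$ the initial value $y_k$, and let $z$ be the current vector of values indexed by position. After a set is averaged, its members hold equal values, so rearranging them does not change $z$. A move therefore sends $z$ to $Qz$. Since $Q$ is an orthogonal projection,
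$$
\|Qz-y\|^2=\|Q(z-y)\|^2+\|y-Qy\|^2\le\|z-y\|^2+\|y-Qy\|^2 .
$$
The final vector is thus within $\sqrt\varepsilon\|y\|$ of $y$, and has norm at least $(1-\sqrt\varepsilon)\|y\|$. The initial state has mean zero and norm $\|y\|$, which gives the claim. ∎

### Proof to Lemma 2

Fix sets $K_0=S,K_1,\dots,K_m$. Let $N_t=\|W_t^\top\mathbf 1_{K_t}-\mathbf 1_{K_{t-1}}\|_1$ and $N=\sum_tN_t$.

Coordinate $i$ of $W_t^\top\mathbf 1_{K_t}$ is at least $\eta$ if $i\in K_t$, and at most $1-\eta$ otherwise. Hence
$$
\text{each } i\in K_t\triangle K_{t-1}\text{ contributes at least }\eta\text{ to }N_t. \tag{3}
$$
In particular, $|K_0\triangle K_m|\le N/\eta$.

Write $B=\widetilde W_m\cdots\widetilde W_1$ with $\widetilde W_t\in\{W_t,I\}$. For either choice, $\|\widetilde W_t^\top\mathbf 1_{K_t}-\mathbf 1_{K_{t-1}}\|_1\le N_t/\eta$. We have the telescoping identity
$$
B^\top\mathbf 1_{K_m}-\mathbf 1_S=\sum_t\widetilde W_1^\top\cdots\widetilde W_{t-1}^\top\big(\widetilde W_t^\top\mathbf 1_{K_t}-\mathbf 1_{K_{t-1}}\big).
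$$
Doubly stochastic matrices do not increase the $\ell_1$ norm, so this vector has $\ell_1$ norm at most $N/\eta$. Replacing $K_m$ by $S$ gives $\|\mathbf 1_S-B^\top\mathbf 1_S\|_1\le2N/\eta$.

The vector $\mathbf 1_S-B^\top\mathbf 1_S$ sums to zero, is nonnegative on $S$, and is nonpositive elsewhere. With $v=(I-J)\mathbf 1_S$, its $\ell_1$ norm therefore equals
$$
2\langle\mathbf 1_S,(I-B^\top)\mathbf 1_S\rangle=2\langle v,(I-B^\top)v\rangle\ge\|v\|^2=\frac{|S|(n-|S|)}n .
$$
Comparing the two bounds proves the lemma. ∎

### Proof to Lemma 3

Shift and rescale the values so that $\theta=0$ and $r=1$. Write $\ell=\ell(0)$, so that $h=q+\ell$, and put $H=2h+\ell\le3h$. For $|c|<1$, define
$$
K_t(c)=\{i:x^t_i>c\},\qquad k_t(c)=|K_t(c)|,\qquad N_t(c)=\|W_t^\top\mathbf 1_{K_t(c)}-\mathbf 1_{K_{t-1}(c)}\|_1 .
$$
By the definition of leakage, it suffices to bound $\sum_t\frac12\int_{-1}^1N_t(c)\,dc$.

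*Step 1: at any time, at most $2h$ values lie in $(-1,1)$.* The function
$$
(2-|u|)_+=(u+2)_+-2u_++(u-2)_+
$$
is nonnegative, and is at least $1$ on $(-1,1)$. Its sum over the entries of $x^t$ is
$$
U_t(-2)-2U_t(0)+U_t(2)\le U_0(-2)-2U_0(0)+U_0(2)+2\ell\le2q+2\ell=2h .
$$

*Step 2: only a short interval of ranks is involved.* Let $s_1^t\ge\dots\ge s_n^t$ be the sorted entries of $x^t$, and let $S_k^t=s^t_1+\dots+s^t_k$ for $0\le k\le n$. The sequence $S_k^t$ is concave in $k$, with maximum $U_t(0)$. It is nonincreasing in $t$ because the events are doubly stochastic. Consequently the sets
$$
I_t=\{k:S_k^t\ge U_0(0)-H\}
$$
are integer intervals with $I_0\supseteq I_1\supseteq\cdots$.

For $|c|<1$, Step 1 gives $S^t_{k_t(c)}\ge U_t(0)-2h\ge U_0(0)-H$. Thus $k_t(c)\in I_t$.

To bound $|I_0|$, let $a=\#\{i:x_i\ge2\}$. An index $k$ at distance $j$ from $[a,a+q]$ has $S_k^0\le U_0(0)-2j$, so it can belong to $I_0$ only if $j\le H/2$. Therefore
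$$
|I_0|\le q+1+H=3h+1 .
$$

*Step 3: events that shrink the interval.* We first bound the contribution of any single event. Let $z=W_t^\top\mathbf 1_{K_t(0)}\in[0,1]^n$. Since $\langle z,x^{t-1}\rangle=U_t(0)$,
$$
\sum_i\big|z_i-\mathbf 1_{K_{t-1}(0)}(i)\big|\,|x_i^{t-1}|=U_{t-1}(0)-U_t(0)\le\ell .
$$
The coordinates with $|x_i^{t-1}|\ge1$ therefore contribute at most $\ell$ to $\|z-\mathbf 1_{K_{t-1}(c)}\|_1$. By Step 1, the other coordinates contribute at most $2h$. Step 1 also gives $|K_t(c)\triangle K_t(0)|\le2h$. Hence $N_t(c)\le\ell+4h\le2H$.

At most $|I_0|$ events have $I_t\ne I_{t-1}$. Together they contribute at most $2H|I_0|$.

*Step 4: the remaining events.* Suppose that $I_t=I_{t-1}=I$, and put $F_k=S_k^{t-1}-S_k^t\ge0$. For each $k$, fix a set $A_k$ indexing $k$ largest entries of $x^t$.

Given $c$, let $K=K_{t-1}(c)$, $k=|K|$ and $z=W_t^\top\mathbf 1_{A_k}$. One of the sets $A_k$ and $K_t(c)$ contains the other, so
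$$
N_t(c)\le\|z-\mathbf 1_K\|_1+|k_t(c)-k_{t-1}(c)|. \tag{4}
$$

Consider the first term. It vanishes if $k\in\{0,n\}$. Otherwise, let $g_k=s_k^{t-1}-s_{k+1}^{t-1}$. The vector $\mathbf 1_K-z$ sums to zero, is nonnegative on $K$, and is nonpositive elsewhere. Hence
$$
F_k=\langle\mathbf 1_K-z,x^{t-1}\rangle\ge\tfrac12g_k\|z-\mathbf 1_K\|_1 .
$$
The levels $c$ that produce this $k$ have measure at most $g_k$, and $k\in I$ by Step 2. The average of the first term over $c\in(-1,1)$ is therefore at most $\sum_{k\in I}F_k$.

The second term of (4) counts the ranks $j$ for which exactly one of $s_j^{t-1}$ and $s_j^t$ exceeds $c$. Both $k_{t-1}(c)$ and $k_t(c)$ lie in the interval $I$, so every such rank has $j-1,j\in I$. Also $s_j^t-s_j^{t-1}=F_{j-1}-F_j$. The average of the second term is thus at most
$$
\frac12\sum_{j:\ j-1,\,j\in I}|F_{j-1}-F_j|\le\sum_{k\in I}F_k .
$$

Finally, fix $k\in I_0$. The quantity $S_k^t$ starts at no more than $U_0(0)$, so it decreases by at most $H$ in total while $k$ remains in $I_t$. The events of this step therefore contribute at most $2H|I_0|$.

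Adding Steps 3 and 4 gives $4H|I_0|\le12h(3h+1)$. ∎

### Proof to Lemma 4

We divide the ranks into blocks $[a,a+b]$ that share their endpoints. Start at $a=1$. While $a<n'$, set
$$
\omega=w_a,\qquad b=1+\lfloor\sqrt\omega/20\rfloor,\qquad R=x_a-x_{a+b},
$$
and continue from $a+b$. If $b\ge2$, then $\omega\ge400$ and $b\le\omega\le n'-a$, so the block fits. Every block satisfies
$$
\omega<400b^2,\qquad b(b-1)\le\frac{\omega}{200},\qquad |w_k-\omega|\le b-1\le\frac{\omega}{400}\quad(a\le k<a+b). \tag{5}
$$

Take $\theta\in(x_{a+b},x_a)$, and let $r$ be half its distance to the nearer endpoint. Then $q\le b-1$ in Lemma 3. For $|c-\theta|<r$, the set $\{i:x_i>c\}$ equals $\{1,\dots,k\}$ for some $a\le k<a+b$. Lemma 3 and (5) give
$$
12h(3h+1)\ge0.99\,\omega .
$$
We claim that $\ell(\theta)\ge\omega r/(400b)$. If not, (5) gives both $h<2b-1$ and $h<3\omega/(400b)$. Then
$$
12h(3h+1)<12\cdot\frac{3\omega}{400b}\cdot6b=0.54\,\omega,
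$$
a contradiction.

The integral of $r$ over $\theta\in(x_{a+b},x_a)$ is $R^2/8$. Summing over blocks in (1), we obtain
$$
\mathcal D\ge\frac{E}{1600},\qquad\text{where }E=\sum_{\text{blocks}}\frac{\omega R^2}{b}.
$$

Let $y\in\mathbb R^{n'}$ agree with $x$ at the block endpoints and be linear within each block. By (5),
$$
\sum_kw_k(y_k-y_{k+1})^2\le1.01E,\qquad \sum_{k\le n'}(x_k-y_k)^2\le\sum_{\text{blocks}}(b-1)R^2\le\frac E{200}.
$$
Testing the definition of $\lambda(w)$ on $e_1$ shows that $\lambda(w)\le2$. The triangle inequality for $\sqrt V$ now gives
$$
\lambda(w)\,V(x_1,\dots,x_{n'})\le\big(\sqrt{1.01}+0.1\big)^2E\le1.25E\le2000\,\mathcal D .\qquad\blacksquare
$$

### Proof to Theorem 1

Let $W_1,\dots,W_m$ be the events of $P'$ in one window of $P$. Let $A$ be their product and $B$ the product of the original events, so that $\|B-J\|\le1/2$.

*The bound in terms of $n$.* Sort $x$ in decreasing order, fix $2\le n'\le n$, and set $w_k=\eta k(n'-k)/(2n')$. Since $1-k/n'\le1-k/n$, Lemma 2 shows that these weights satisfy the hypotheses of Lemma 4. For $y\in\mathbb R^{n'}$, Cauchy–Schwarz gives
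$$
n'V(y)=\sum_{i<j}(y_i-y_j)^2\le\sum_k(y_k-y_{k+1})^2\sum_{i\le k<j}(j-i)=\frac{n'}2\sum_kk(n'-k)(y_k-y_{k+1})^2 .
$$
Thus $\lambda(w)\ge\eta/n'$, and Lemma 4 yields
$$
V(x_1,\dots,x_{n'})\le\frac{2000\,n'}{\eta}\,\mathcal D. \tag{6}
$$
With $n'=n$, this reads $\mathcal D\ge\eta V(x)/(2000n)$.

*The bound in terms of $\nu$.* Every event has the form $W=\eta I+(1-\eta)Y$ with $Y$ doubly stochastic. Since $\|Y\|\le1$,
$$
\|z\|^2-\|Wz\|^2\ge\eta(1-\eta)\|z-Yz\|^2\ge\eta\|z-Wz\|^2 .
$$
Let $x\perp\mathbf 1$ be a unit vector. Telescoping over the inserted events and applying Cauchy–Schwarz,
$$
\|Ax-Bx\|\le\sum_{t\text{ inserted}}\|(W_t-I)x^{t-1}\|\le\sqrt{\nu\mathcal D/\eta}.
$$
If $\mathcal D<\eta/(16\nu)$, then $\|Ax\|<3/4$. This forces $\mathcal D>7/16$, a contradiction. Hence $\mathcal D\ge\eta/(16\nu)$.

*Conclusion.* Each window multiplies $V$ by at most $1-\varepsilon$, where $\varepsilon=\eta/(2000\min\{n,\nu\})$. Since $\varepsilon\le1/1000$, we have $\lceil(\ln4)/\varepsilon\rceil\le1.4/\varepsilon$. That many windows reduce $V$ by a factor of four. ∎

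### Proof to Theorem 2

First let $p=n=2^d$, and put $m_1=2^{\lfloor d/2\rfloor}$ and $m_2=2^{\lceil d/2\rceil}$. The first $\lfloor d/2\rfloor$ butterfly rounds average groups of size $m_1$, which we call rows. The remaining rounds average groups of size $m_2$, which we call columns.

Start from an arrangement in which each row is contiguous. Each extended list has five stages.

1. Run the original rounds that average the rows.
2. Exchange neighbors until each column is contiguous, averaging each pair as it is exchanged.
3. Run the original rounds that average the columns.
4. Perform the exchanges of stage 2 in reverse order, again averaging each pair.
5. Repeat the rounds of stage 1.

Odd–even transposition sort realizes any permutation in $n$ rounds, with at most $\binom n2$ exchanges [13]. At most $2n+d/2\le3n$ rounds are therefore inserted.

The list restores the initial arrangement. In position coordinates its product is $Q_1R^\top Q_2RQ_1$. Here $Q_1$ and $Q_2$ are the projections of stages 1 and 3, and $R$ is the product of the projections in stage 2. This matrix is symmetric and positive semidefinite.

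Use the linear profile. The exchanges cost at most $n(n-1)/2$ in total. Since $2m_1^2+m_2^2=3n$, stages 1, 3 and 5 together cost
$$
\frac{n\,\big(2(m_1^2-1)+m_2^2-1\big)}{12}=\frac{n(n-1)}4 .
$$
One list thus costs at most $9\|y\|^2/(n+1)$. By Lemma 1, a product of at most $n/36$ lists is at distance greater than $1/2$ from $J$.

For $p<n$, run this construction simultaneously on the $n/p$ subcubes spanned by the first $\log_2p$ bits. Then run the remaining butterfly rounds. The list product is the tensor product of the $p$-worker matrix with the averaging matrix on $n/p$ workers. It has the same mixing time as the $p$-worker matrix. ∎

### Proof to Corollary 1

Let each hybrid list consist of two copies of the list in Theorem 2 with $p=n$. The hybrid has mixing time greater than $n/72$.

Assign to the first protocol the original events of the first copy and the inserted events of the second copy. Assign all other events to the second protocol. Each protocol, run alone, contains an uninterrupted butterfly in every list. Since $WJ=JW=J$ for every event $W$, both have $M_t=J$. ∎

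### Proof to Theorem 3

Take a rooted spanning tree of depth at most $D$. Arrange the workers in its depth-first preorder $v_1,\dots,v_n$, and use the linear profile. For now, allow a move to average any connected set. We show how to perform one original average, on an edge $uv$, at small cost.

Count each vertex as its own ancestor. Let $\Pi$ be the set of vertices that are ancestors of $u$ or of $v$, and define
$$
C_j=\{\text{ancestors of }v_j\}\cup\big(\Pi\cap\{v_1,\dots,v_j\}\big).
$$
Then $|C_j|\le3D+1$. In preorder, the parent of $v_{j+1}$ is an ancestor of $v_j$. It follows that $C_j\cup\{v_{j+1}\}$ contains $C_{j+1}$. This set is also closed under taking parents, so it is connected.

We maintain the following invariant: $C_j$ occupies consecutive positions ending at position $j$, and every $v_i$ with $i>j$ is in its original position. The invariant holds for $j=1$. To advance, average $C_j\cup\{v_{j+1}\}$ and rearrange it so that $C_{j+1}$ is at its right end. This move involves at most $3D+2\le5D$ consecutive positions.

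After $n-1$ moves, both $u$ and $v$ belong to $C_n$, so their positions differ by at most $3D$. Perform the original average, at cost at most $9D^2/2$. Then average the same $n-1$ sets in reverse order, undoing each rearrangement. This restores the preorder arrangement. The total cost is at most
$$
\frac{2(n-1)(5D)^3}{12}+\frac{9D^2}2\le\frac{304(n-1)D^3}{12}\le\frac{304D^3}{n^2}\|y\|^2 .
$$

Do this for every original event in the first $\lfloor n^2/(1300mD^3)\rfloor$ lists. The total relative cost is less than $1/4$. By Lemma 1, the product of these lists satisfies $\|A-J\|>1/2$.

It remains to implement the moves on edges. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges [14]. The average over a connected set is therefore a limit of products of pairwise averages along its edges. We used finitely many moves and obtained a strict inequality, so sufficiently accurate finite approximations preserve it. ∎

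### Proof to Theorem 4

*Upper bound.* Consider one extended list and any sets $K_0=S,K_1,\dots,K_m$. Let $uv$ be an edge with $u\in S$ and $v\notin S$.

If either endpoint ever changes membership, its coordinate contributes at least $\eta$ to the leakage sum, by (3). If neither does, then coordinate $u$ contributes $1/2\ge\eta$ when $uv$ is averaged. A worker is an endpoint of at most $\Delta$ edges, so
$$
\operatorname{leak}(S)\ge\frac\eta\Delta\,\#\{\text{edges leaving }S\}.
$$
Let $\pi$ sort $x$ in decreasing order. The weights $w_k=\eta c_k^\pi/\Delta$ satisfy the hypotheses of Lemma 4 with $n'=n$. Each list therefore multiplies $V$ by at most $1-\varepsilon$, where $\varepsilon=\eta\Lambda(G)/(2000\Delta)\le1/1000$. As in Theorem 1, the mixing time is at most $1.4/\varepsilon$.

*Lower bound.* Choose an arrangement $\pi$ and a mean-zero profile $y$ attaining $\Lambda(G)$. Suppose that the next original edge joins positions $i<j$. Move its left endpoint to position $j-1$ by exchanging neighbors, perform the original average, and move the endpoint back. This costs at most $\sum_{i\le k<j}(y_k-y_{k+1})^2$.

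A whole list therefore costs at most
$$
\sum_kc_k^\pi(y_k-y_{k+1})^2=\Lambda(G)\|y\|^2 .
$$
By Lemma 1, fewer than $1/(4\Lambda(G))$ lists do not suffice to mix. ∎

*Entries of the table.* Suppose that every set $S$ has at least $\phi|S|(n-|S|)/n$ boundary edges. The computation preceding (6) then gives $\Lambda(G)\ge2\phi/n$. Conversely, if some numbering has $c_k^\pi\le c$ for all $k$, the linear profile gives $\Lambda(G)\le12c/n^2$.

For a bounded-degree expander, $\phi=\Omega(1)$ and $c=O(n)$. In a torus of fixed dimension $d$, a set with $|S|\le n/2$ has $\Omega(|S|^{1-1/d})$ boundary edges [15], so $\phi=\Omega(n^{-1/d})$. The lexicographic numbering has $c=O(n^{1-1/d})$. These estimates give the worst-extension column.

Now suppose that a sweep without extra events runs through $q$ matchings, with projections $Q_1,\dots,Q_q$. Let $x^j$ be the state after matching $j$. Let $L_G$ be the graph Laplacian, with spectral gap $\lambda_2$. Since $x^j$ lies in the range of $Q_j$,
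$$
\tfrac12x^\top L_Gx=\sum_j\|x-Q_jx\|^2\le\sum_j\|x-x^j\|^2\le q^2\mathcal D .
$$
Hence $t_{\mathrm{mix}}=O(q^2/\lambda_2)$. Lemma 1, applied with the corresponding eigenvector as the profile and with no rearrangements, gives $t_{\mathrm{mix}}\ge1/(2\lambda_2)$. Finally, $\lambda_2=\Theta(n^{-2/d})$ for the torus and $\lambda_2=\Theta(1)$ for an expander.

### Proof to Lemma 5

Start from $e_i$ at time $s$. The state remains a probability vector. Let $u_j\in[1/n,1]$ be its squared norm after $j$ windows of $P$.

Fix $j$, sort the state $x$ at that time in decreasing order, and let $\mu=x_1+\dots+x_{n'}$. Every later entry is at most $\mu/n'$, so
$$
u_j\le V(x_1,\dots,x_{n'})+\frac{\mu^2}{n'}+\frac{\mu(1-\mu)}{n'}\le V(x_1,\dots,x_{n'})+\frac1{n'} .
$$
Choose $n'=\min\{n,\lceil2/u_j\rceil\}$, so that $2\le n'\le3/u_j$. Either $n'=n$ or $1/n'\le u_j/2$. In both cases, $u_j-1/n\le2V(x_1,\dots,x_{n'})$. Applying (6) to the next window gives
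$$
u_j-\frac1n\le\frac{12000}\eta\cdot\frac{u_j-u_{j+1}}{u_j}\le\frac{12000}\eta\ln\frac{u_j}{u_{j+1}} .
$$
The right side telescopes, so $\sum_j(u_j-1/n)\le12000(\ln n)/\eta$.

The quantity $\|\Phi_{t,s}e_i\|^2$ is nonincreasing in $t$, and it equals $u_j-1/n$ at $t=s+j\,t_{\mathrm{mix}}(P)$. Multiplying by the window length proves the lemma. ∎

### Proof to Theorem 5

Let $\bar x_t$ be the mean model and $Z_t=(I-J)X_t$. Write $G_t=H_t+\Xi_t$, where $H_t$ contains the exact local gradients. Unrolling the update gives
$$
Z_t=-\alpha\sum_{s<t}\Phi_{t,s}(I-J)H_s-\alpha\sum_{s<t}\Phi_{t,s}\Xi_s .
$$

For the first sum, Assumption 2 gives $\|(I-J)H_s\|_F^2\le2L^2\|Z_s\|_F^2+2n\zeta^2$. We also have $\|\Phi_{t,s}\|\le2^{-\lfloor(t-s)/t_{\mathrm{mix}}(P')\rfloor}$. By Theorem 1, these bounds sum over $t-s$ to at most $2\tau'$. Young's convolution inequality yields
$$
\sum_{t<T}\Big\|\sum_{s<t}\Phi_{t,s}(I-J)H_s\Big\|_F^2\le8\tau'^2\sum_{t<T}\big(L^2\|Z_t\|_F^2+n\zeta^2\big).
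$$

For the second sum, the noises of different steps and different workers are uncorrelated. Lemma 5 gives
$$
\sum_{t<T}\mathbb E\Big\|\sum_{s<t}\Phi_{t,s}\Xi_s\Big\|_F^2\le\sigma^2\sum_{s<T}\sum_i\sum_{t>s}\|\Phi_{t,s}e_i\|^2\le nT\kappa\sigma^2 .
$$

Put $\mathcal Z=\frac1{nT}\sum_{t<T}\mathbb E\|Z_t\|_F^2$. The two estimates imply
$$
\mathcal Z\le16\alpha^2\tau'^2(L^2\mathcal Z+\zeta^2)+2\alpha^2\kappa\sigma^2 .
$$
Since $16\alpha^2L^2\tau'^2\le1/2$, it follows that
$$
\mathcal Z\le32\alpha^2\tau'^2\zeta^2+4\alpha^2\kappa\sigma^2. \tag{7}
$$

Communication preserves $\bar x_t$, and the mean of the local gradients is within $L\|Z_t\|_F/\sqrt n$ of $\nabla f(\bar x_t)$. Smoothness and $\alpha L\le1$ therefore give
$$
\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\alpha2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{\alpha L^2}{2n}\mathbb E\|Z_t\|_F^2+\frac{\alpha^2L\sigma^2}{2n}.
$$
Sum over $t$, and use $\|\nabla f(x_{t,i})\|^2\le2\|\nabla f(\bar x_t)\|^2+2L^2\|x_{t,i}-\bar x_t\|^2$. The left side of (2) is then at most
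$$
\frac{4(f(x_0)-f^*)}{\alpha T}+\frac{2\alpha L\sigma^2}n+4L^2\mathcal Z .
$$
Substituting (7) finishes the proof. ∎

### Proof to Theorem 6

Let $M$ be the list product and $\rho=\|M-J\|$. Since $M$ is symmetric and positive semidefinite, there is a vector $v\perp\mathbf 1$ with $Mv=\rho v$ and $\|v\|^2=n$.

Theorem 1 gives $\rho<1$, and Theorem 2 gives $\rho^{\lfloor n/36\rfloor}>1/2$. For $n\ge64$, the number $\delta=1/\rho-1$ therefore satisfies
$$
0<\delta\le2^{72/n}-1\le100/n .
$$

In both examples the model is scalar, $x_0=0$, and $f_i(x)=f(x)-\zeta v_ix$ with $f'(0)=0$. The heterogeneity is exactly $\zeta$. Under the butterfly without extra events, every local model remains at the stationary point $0$.

*Part 1.* Take $f(x)=Lx^2/2$. Then $X_t=a_tv$, where $a_0=0$ and
$$
a_{t+1}=\rho\big((1-\alpha L)a_t+\alpha\zeta\big).
$$
Hence $a_t\to\alpha\zeta/(\delta+\alpha L)$, and the left side of (2) tends to $\big(\alpha L\zeta/(\delta+\alpha L)\big)^2$. The claim follows from $\delta+\alpha L\le101/n$.

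*Part 2.* Now $\beta=\delta/\alpha\le L$. Define $f$ by letting $f'(x)=-\beta x$ on $[-1,1]$, letting $f'(x)=0$ for $|x|\ge2$, and interpolating $f'$ linearly in between. This function is bounded and has an $L$-Lipschitz gradient.

While all local models lie in $[-1,1]$, we have $X_t=a_tv$ with
$$
a_{t+1}=\rho\big((1+\delta)a_t+\alpha\zeta\big)=a_t+\rho\alpha\zeta .
$$
Choose $\zeta=1/(\rho\alpha T\sqrt n)$. Then $a_t=t/(T\sqrt n)$. Since $|v_i|\le\sqrt n$, the models do remain in $[-1,1]$ up to time $T$. The left side of (2) equals $\beta^2T^{-1}\sum_{t<T}a_t^2$, which tends to $\beta^2/(3n)>0$. ∎
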